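# Sharp adaptation in the *sup*-norm over all bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is observed in Gaussian white noise and the error is measured in the *sup*-norm. From the projection estimators in any continuous orthonormal basis we build an estimator whose oracle inequality has constant one on both the bias and the stochastic term. For bases of trigonometric type we find the exact price of adaptation over an unbounded range of bandwidths. We also show that no data-driven choice of a single bandwidth attains these bounds.

## 1 Introduction

Let a continuous function $f$ on $[0,1]$ be observed through

$$dY(t)=f(t)\,dt+\sigma\,db(t),\tag{1}$$

where $b$ is a Brownian motion and $\sigma>0$ is known. We write $\|g\|=\sup_t|g(t)|$. For $p\ge1$, the maximal risk of an estimator $\tilde f$ over a class $\mathcal F$ is

$$R_p(\tilde f,\mathcal F)=\sup_{f\in\mathcal F}\big(\mathbf E_f\|\tilde f-f\|^p\big)^{1/p}.$$

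In the minimax approach the class is known. The exact asymptotics of $\inf_{\tilde f}R_p(\tilde f,\mathcal F)$ were found by Korostelev (1993) and Donoho (1994) for Hölder classes, and by Golubev, Levit and Tsybakov (1996) for analytic functions.

In the oracle approach one tries to match the best member of a family of estimators. For $\mathbf L_2$-losses this can be done with leading constant one (Kneip (1994), Dalalyan and Salmon (2012)). Inequalities for $\mathbf L_p$-losses and the *sup*-norm are given by Goldenshluger (2009), Goldenshluger and Lepski (2009), Lepski (2013), and Lacour, Massart and Rivoirard (2025). They lose a constant factor, so they give rates but not exact asymptotics.

In the adaptive approach a scale of classes is given. An estimator is *adaptive asymptotically minimax* if the ratio of its maximal risk to the minimax risk tends to one, uniformly over the scale. In the *sup*-norm, Hölder and Sobolev scales force a loss of efficiency, studied by Lepski (1992), Tsybakov (1998) and Bertin (2005).

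The work closest to ours is Golubev, Lepski and Levit (2001), cited below as GLL. They choose the number $W$ of terms in a projection estimator, its *bandwidth*, by the method of Lepski (1991). For $p=1$ they prove that this attains the minimax risk $\sigma\sqrt{2W\log W}$ under three restrictions: the bias is negligible, the basis resembles the trigonometric one, and $W\in[W_{\min},C_0W_{\min}]$ for a fixed $C_0$. We know of no later result that removes these restrictions while keeping the exact constant.

We first prove a non-asymptotic oracle inequality that needs none of the three. For the bases of GLL we then determine the exact adaptive risk for all $W\ge W_{\min}$ and all $p\ge1$. For the trigonometric basis and a bias bound $B\ge0$, it is asymptotically

$$B+\sigma\sqrt{W\big(2\log W+p\log(W/W_{\min})\big)}.$$

In particular, adaptation over $[W_{\min},W_{\max}]$ is free if and only if $\log W_{\max}/\log W_{\min}\to1$. Finally, when $W_{\max}/W_{\min}\to\infty$ and the bias is unrestricted, every bandwidth selector exceeds the minimax risk by a factor of at least $5/4$.

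Our estimator clips one projection estimator to a band around another, and merges the results by a max–min rule. Clipping goes back to Efron and Morris (1971) and Bickel (1984). The max–min rule is used for linear functionals by Juditsky and Nemirovski (2020). The new ingredient is the width of the band. It comes from the observation that, in any norm, the expected distance from the *average* of two nested projection estimators to the larger projection of $f$ has an unbiased estimator. That estimator uses added noise, a device familiar for quadratic risks (see Oliveira, Lei and Tibshirani (2021)).

## 2 Main results

Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $\mathbf L_2(0,1)$ consisting of continuous functions, and let $\theta_l=\langle f,\varphi_l\rangle$. Then $\int\varphi_l\,dY=\theta_l+\sigma\xi_l$ with $\xi_l$ i.i.d. $\mathcal N(0,1)$. The projection estimator with bandwidth $W\in\mathbb N$ is

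$$\widehat f_W=f_W+\sigma\eta_W,\qquad f_W=\sum_{l\le W}\theta_l\varphi_l,\qquad \eta_W=\sum_{l\le W}\xi_l\varphi_l .$$

Put $D(W)=\sqrt{2W\log W}$ and

$$K_W(t,s)=\sum_{l\le W}\varphi_l(t)\varphi_l(s),\qquad v_W^2=\max_tK_W(t,t),\qquad m_W=\mathbf E\|\eta_W\|.$$

Integrating $K_W(t,t)$ shows that $v_W^2\ge W$. The sequence $m_W$ is non-decreasing by Jensen's inequality, and $m_W\ge\mathbf E\|\eta_W\|_2\to\infty$.

We measure the bias by the non-increasing sequence

$$B_W(f)=\sup_{V\ge U\ge W}\big\{\|f_V-f_U\|+\|f-f_V\|\big\}.$$

It is at most $3\sup_{V\ge W}\|f-f_V\|$. It is also at most $B$ on the class

$$\mathcal F_{W,B}=\Big\{f:\ \sum_{l>W}|\theta_l|\,\|\varphi_l\|\le B\Big\}.$$

The classes $\mathcal F_W$ of GLL are defined by $\sum_{l>W}|\theta_l|\le\sigma\rho(W)D(W)$, where $\rho(W)\to0$. For a uniformly bounded basis, $\mathcal F_{W,0}\subseteq\mathcal F_W\subseteq\mathcal F_{W,B}$ with $B=o(\sigma D(W))$.

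**The estimator.** Choose a finite or infinite grid $\mathcal W\subseteq\mathbb N$ and thresholds $q_V\ge m_V$, $V\in\mathcal W$. Let $n_V$ be the number of grid points not exceeding $V$. Let $\eta'_U$ be a copy of $\eta_U$ independent of the data, and let $\mathbf E'$ denote expectation over $\eta'_U$ alone. For $U<V$ in $\mathcal W$ set

$$M_{UV}=\mathbf E'\big\|\widehat f_V-\widehat f_U+2\sigma\eta'_U\big\|,\qquad \tau_{UV}=(2\sigma q_V-M_{UV})_+,$$

$$T_{UV}(t)=T_{VU}(t)=\operatorname{median}\big\{\widehat f_V(t)-\tau_{UV},\ \widehat f_U(t),\ \widehat f_V(t)+\tau_{UV}\big\}.$$

Put $T_{VV}=\widehat f_V$ and define

$$f^*(t)=\sup_{U\in\mathcal W}\ \inf_{V\in\mathcal W}T_{UV}(t).\tag{2}$$

This function is jointly measurable in $(t,Y)$, so its loss is measurable on the completed probability space.

**Theorem 1** *For all $f$, $\sigma>0$, $W\in\mathcal W$ and $x\ge0$,*

$$\mathbf P_f\Big\{\|f^*-f\|>B_W(f)+\sigma\big(q_W+\tfrac32xv_W\big)\Big\}\le n_We^{-x^2/2}+\sum_{V\in\mathcal W,\,V\ge W}e^{-(q_V-m_V)^2/(2v_V^2)}.\tag{3}$$

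*For every $p\ge1$, with $C_p$ depending only on $p$,*

$$\big(\mathbf E_f\|f^*-f\|^p\big)^{1/p}\le B_W(f)+\sigma q_W+C_p\sigma v_W\sqrt{\log(en_W)}+2\sigma\Big(\sum_{V\in\mathcal W,\,V\ge W}\mathbf E(\|\eta_V\|-q_V)_+^p\Big)^{1/p}.\tag{4}$$

GLL point to an asymptotically degenerate loss as a common feature of problems that allow sharp adaptation. The next corollary shows that a quantitative form of this property is all that is needed from the basis.

**Corollary 1** *(i) Suppose that $v_W\sqrt{\log\log m_W}=o(m_W)$. There are a grid, thresholds and a sequence $\varepsilon_W\to0$, depending only on the basis, such that for all $f$, $\sigma$ and $W\ge1$,*

$$\mathbf P_f\big\{\|f^*-f\|>B_W(f)+(1+\varepsilon_W)\sigma m_W\big\}\le\varepsilon_W .$$

*(ii) Let*

$$\kappa=\max_{W_{\min}\le V\le W_{\max}}\frac{v_V}{m_V}\sqrt{\log\frac{e\,m_V}{m_{W_{\min}}}}.$$

*If $\kappa\le1/(2p+2)$, there are a grid and thresholds such that for all $f$ and $\sigma$,*

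$$\big(\mathbf E_f\|f^*-f\|^p\big)^{1/p}\le\min_{W_{\min}\le W\le W_{\max}}\big\{B_W(f)+(1+C_p\sqrt\kappa)\,\sigma m_W\big\}.$$

For every basis the minimax risk over $\mathcal F_{W,0}$ is at least $\sigma m_W$; see (13) below.

To find the exact risk over an unbounded range of bandwidths, we assume the following for some $A\ge1$.

- **(A1)** $\|\varphi_l\|\le A$ for all $l$.
- **(A2)** For each $\gamma\in(0,1)$, $K_W(t,t)/W\to1$ uniformly in $t\in[W^{\gamma-1},1-W^{\gamma-1}]$.
- **(A3)** The $\varphi_l$ are differentiable, and $\sum_{l\le W}\varphi_l'(t)^2\le A^2W^3$ for all $t$ and $W$.

These are the boundedness assumption of GLL and the case $r=0$ of their conditions (4) and (7). Their conditions (5) and (6) are not needed. Examples are the trigonometric basis $1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots$ and the cosine basis $1,\sqrt2\cos\pi t,\sqrt2\cos2\pi t,\dots$.

Fix $p\ge1$. For integers $W\ge W_{\min}\ge2$ define

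$$\Psi(W)=\max\Big\{W\Big(2\log W+p\log\frac W{W_{\min}}\Big),\ \ p\,v_W^2\log\frac W{W_{\min}}\Big\}^{1/2}.\tag{5}$$

We use the grid and thresholds

$$\mathcal W=\{\lceil e^{\sqrt k}\,\rceil:k\ge1\}\cap[W_{\min},\infty),\qquad q_V=\min\big\{q\ge m_V:\ \mathbf E(\|\eta_V\|-q)_+^p\le W_{\min}^{p/2}n_V^{-2}\big\}.\tag{6}$$

This calibration is in the spirit of the risk hull method of Cavalier and Golubev (2006).

**Theorem 2** *Assume (A1)–(A3), and define $f^*$ by (2) and (6). There is a sequence $\varepsilon_W\to0$, depending only on $p$ and the basis, such that for all $f$, $\sigma$ and $W_{\min}\ge2$,*

$$\big(\mathbf E_f\|f^*-f\|^p\big)^{1/p}\le\inf_{W\ge W_{\min}}\big\{B_W(f)+(1+\varepsilon_W)\,\sigma\Psi(W)\big\}.$$

*In particular, $R_p(f^*,\mathcal F_{W,B})\le B+(1+\varepsilon_W)\sigma\Psi(W)$ for all $W\ge W_{\min}$ and $B\ge0$.*

**Theorem 3** *Assume (A1), (A2) and $B=0$. For the trigonometric and cosine bases, allow any $B\ge0$. Fix $C_1>0$. The following bounds hold as $W\to\infty$, uniformly in $\sigma$, $B$, $W_{\min}\in[2,W]$ and the estimator $\tilde f$.*

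*(i) $R_p(\tilde f,\mathcal F_{W,B})\ge B+(1-o(1))\,\sigma D(W)$.*

*(ii) If $(\mathbf E_0\|\tilde f\|^p)^{1/p}\le C_1\sigma D(W_{\min})$, then $R_p(\tilde f,\mathcal F_{W,B})\ge(1-o(1))\big(B+\sigma\Psi(W)\big)$.*

Part (i) and Theorem 2 with $W_{\min}=W$ show that the minimax risk is asymptotically $B+\sigma D(W)$. By part (ii), an estimator that has even the minimax *rate* on $\mathcal F_{W_{\min},0}$ cannot improve on $f^*$ asymptotically at any point of the scale.

**Corollary 2** *Assume (A1)–(A3) and let $W_{\min}\to\infty$. An adaptive asymptotically minimax estimator for $\{\mathcal F_W:W_{\min}\le W\le W_{\max}\}$ exists if and only if*

$$\log W_{\max}/\log W_{\min}\to1,$$

*and then $f^*$ is one. For the trigonometric and cosine bases the same holds for the scale $\{\mathcal F_{W,B}:W_{\min}\le W\le W_{\max},\ B\ge0\}$.*

The last theorem explains why we do not select a bandwidth.

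**Theorem 4** *Consider the trigonometric basis, and let $W_{\min}\to\infty$ and $W_{\max}/W_{\min}\to\infty$. Every data-driven bandwidth $\widehat W\in\mathbb N$ satisfies*

$$\liminf\ \sup_{W_{\min}\le W\le W_{\max},\ B\ge0}\ \frac{R_1(\widehat f_{\widehat W},\mathcal F_{W,B})}{B+\sigma D(W)}\ge\frac54 .$$

**Remark 1.** For the trigonometric basis $v_W^2\le W+1$, so the second term in (5) can be dropped for large $W$. For the cosine basis $v_W^2=2W-1$, attained at the end points. The second term then dominates when $p>2$ and $\log W/\log W_{\min}$ is large enough. These two bases therefore have asymptotically the same minimax risk but different prices of adaptation.

**Remark 2.** In the trigonometric basis consider $\Theta(\tau,r)=\{f:|\theta_l|\le e^{-\tau l^r}\text{ for all }l\}$ with unknown $\tau\in(0,\tau_0]$ and $r\in(0,r_0]$. Put $N(\tau,r)=(\tau^{-1}\log(1/\sigma))^{1/r}$ and $W_{\min}=\lfloor N(\tau_0,r_0)\rfloor$. The theorem of GLL applies only when $r=r_0$. For each $\delta>0$, the bias at $W=\lceil(1+\delta)N(\tau,r)\rceil$ is $o(\sigma)$. Hence Theorem 2 gives, as $\sigma\to0$,

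$$R_p(f^*,\Theta(\tau,r))\le(1+o(1))\,\sigma D(N(\tau,r))\sqrt{1+\tfrac p2\big(1-r/r_0\big)}.$$

For $r<r_0$, take $W=\lfloor N(\tau,r)\rfloor$ in the proof of Theorem 3(ii). The alternatives used there have coefficients smaller than $\sigma$, so they lie in $\Theta(\tau,r)$. The displayed constant is thus optimal among estimators with risk $O(\sigma D(W_{\min}))$ on $\Theta(\tau_0,r_0)$.

## 3 Auxiliary results

Dividing (1) by $\sigma$, we take $\sigma=1$ in all proofs. We use Gaussian concentration (Boucheron, Lugosi and Massart (2013), Theorem 5.6): if $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then

$$\mathbf P\{F>\mathbf EF+Lx\}\le e^{-x^2/2},\qquad x\ge0.\tag{7}$$

If $h$ is bounded and $|a_l|\le a$, the map $\xi\mapsto\|h+\sum_{l\le V}a_l\xi_l\varphi_l\|$ is $av_V$-Lipschitz, by the Cauchy–Schwarz inequality.

**Lemma 1** *Let $a,b,z\in\mathbb R$, $\tau\ge0$ and $T=\operatorname{median}\{b-\tau,a,b+\tau\}$. Then*

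$$|T-z|\le\max\{|a-z|,\ |b-z|-\tau\},\qquad |T-z|\le\max\Big\{|b-z|,\ \frac{|a+b-2z|+\tau}2\Big\}.$$

**Proof.** We may take $z=0$, and by symmetry it is enough to bound $T$ from above. We have $T=\max\{b-\tau,\min(a,b+\tau)\}$. The inner minimum is at most $a$, which gives the first bound. It is also at most $(a+b+\tau)/2$, which gives the second. ∎

The next lemma is the main step. For grid points $U<V$ put $g=f_V-f_U$, $\zeta=\eta_V-\eta_U$ and

$$\Delta_{UV}=\tfrac12\big(\|2\eta_U+\zeta-g\|-M_{UV}\big),\qquad S_{UV}=\tfrac12\big(\|\eta_V\|+\mathbf E'\|\eta'_U+\zeta\|\big).$$

Also put $S_{VV}=\|\eta_V\|$.

**Lemma 2** *For $U<V$,*

$$\|T_{UV}-f_V\|\le\max\{\|\eta_V\|,\ q_V+\Delta_{UV}\},\tag{8}$$

$$\|T_{UV}-f_V\|\le\|f_V-f_U\|+\max\{\|\eta_U\|,\ m_U+2(S_{UV}-q_V)\},\tag{9}$$

*and $\mathbf P\{\Delta_{UV}>\frac32v_Vx\}\le e^{-x^2/2}$ for $x\ge0$. For $U\le V$,*

$$\mathbf P\{S_{UV}>q_V\}\le e^{-(q_V-m_V)^2/(2v_V^2)},\qquad \mathbf E(S_{UV}-q_V)_+^p\le\mathbf E(\|\eta_V\|-q_V)_+^p .$$

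**Proof.** Apply Lemma 1 at each $t$ with $a=\widehat f_U(t)$, $b=\widehat f_V(t)$ and $z=f_V(t)$. Then

$$a-z=\eta_U-g,\qquad b-z=\eta_V,\qquad a+b-2z=2\eta_U+\zeta-g.$$

If $\tau_{UV}=0$, then $T_{UV}=\widehat f_V$ and (8) is clear. Otherwise $\tau_{UV}=2q_V-M_{UV}$, and (8) is the second bound of Lemma 1.

By the triangle inequality,

$$M_{UV}=\mathbf E'\|2\eta'_U+\zeta+g\|\le\|g\|+m_U+\mathbf E'\|\eta'_U+\zeta\|.$$

Since $\tau_{UV}\ge2q_V-M_{UV}$, we get $\|\eta_V\|-\tau_{UV}\le\|g\|+m_U+2(S_{UV}-q_V)$. The first bound of Lemma 1 now gives (9).

The processes $\eta_U$ and $\zeta$ are independent and symmetric. Hence $2\eta'_U+\zeta$ has the law of $-(2\eta_U+\zeta)$, and

$$\mathbf EM_{UV}=\mathbf E\|2\eta_U+\zeta-g\|.$$

Thus $\mathbf E\Delta_{UV}=0$ for every $g$. As a function of $\xi$, $\Delta_{UV}$ is Lipschitz with constant $\frac12(2v_V+v_V)$, so (7) gives its tail bound.

Finally, $\mathbf E'\|\eta'_U+\zeta\|$ is the conditional expectation of $\|\eta_V\|$ given $\xi_{U+1},\dots,\xi_V$. So $S_{UV}$ has mean $m_V$ and is $v_V$-Lipschitz, and (7) applies again. The moment bound follows from Jensen's inequality for the convex function $s\mapsto(s-q_V)_+^p$. ∎

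For $W\ge2$ and $u\ge0$ define

$$H_W(u)=\max\{2W(\log W+u),\ 2v_W^2u\}^{1/2}.$$

Then $H_W(0)=D(W)$, and $\Psi(W)=H_W(u_W)$ with $u_W=\frac p2\log(W/W_{\min})$. Since $v_W^2\ge W$,

$$H_W(u+s)\le H_W(u)+v_W\sqrt{2s},\qquad s\ge0.\tag{10}$$

**Lemma 3** *Assume (A1)–(A3). There are a non-negative sequence $\alpha_W\to0$ and a constant $C_2\ge1$, depending only on $p$ and the basis, such that for all $W\ge2$ and $u\ge0$,*

$$\mathbf E\big(\|\eta_W\|-(1+\alpha_W)H_W(u)\big)_+^p\le C_2W^{p/2}e^{-u}.$$

**Proof.** Divide $[0,1]$ into $W$ intervals $I$ of equal length, and pick $t_I\in I$. By (A1) and (A3),

$$\mathbf E\sup_I|\eta_W|\le\mathbf E|\eta_W(t_I)|+\int_I\mathbf E\Big|\frac{d}{dt}\eta_W(t)\Big|\,dt\le2A\sqrt W.$$

The variable $\sup_I|\eta_W|$ is Lipschitz in $\xi$ with constant $\sup_IK_W(t,t)^{1/2}$.

Fix $\gamma\in(0,1)$. By (A2), for large $W$ all but at most $4W^\gamma$ of the intervals satisfy $\sup_IK_W(t,t)\le(1+\gamma)W$. Apply (7) on each interval and take a union bound. With probability at least $1-e^{-u}$,

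$$\|\eta_W\|\le2A\sqrt W+\max\big\{2(1+\gamma)W(u+\log(2W)),\ 2v_W^2(u+\log(8W^\gamma))\big\}^{1/2}.$$

We have $v_W^2\le A^2W$ and $H_W(u)\ge D(W)$. The right side is therefore at most $(1+2A^2\gamma)H_W(u)$ for all $u\ge0$, once $W$ exceeds a bound depending on $\gamma$. Since $\gamma$ is arbitrary, there is a sequence $\alpha_W\to0$ with

$$\mathbf P\{\|\eta_W\|>(1+\alpha_W)H_W(u)\}\le e^{-u},\qquad u\ge0.$$

For the finitely many small $W$, (7) allows $\alpha_W=m_W/D(W)$.

Use this inequality at $u+s$, together with (10). It shows that $\|\eta_W\|-(1+\alpha_W)H_W(u)$ exceeds $(1+\alpha_W)A\sqrt{2Ws}$ with probability at most $e^{-u-s}$. Integration over $s$ proves the lemma. ∎

## 4 Proofs of the upper bounds

**Proof of Theorem 1.** For $W\in\mathcal W$, definition (2) gives

$$\inf_VT_{WV}(t)\le f^*(t)\le\sup_UT_{UW}(t).$$

The array $T$ is symmetric, so $\|f^*-f\|\le\sup_V\|T_{WV}-f\|$.

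For pairs $(U,W)$ with $U<W$, use (8) and $\|f-f_W\|\le B_W(f)$. For pairs $(W,V)$ with $V>W$, use (9), $m_W\le q_W$ and $\|f_V-f_W\|+\|f-f_V\|\le B_W(f)$. Also $\|T_{WW}-f\|\le B_W(f)+\|\eta_W\|$, and $\|\eta_W\|\le q_W+(S_{WW}-q_W)_+$. Altogether,

$$\|f^*-f\|\le B_W(f)+q_W+\max_{U<W}(\Delta_{UW})_++2\sup_{V\ge W}(S_{WV}-q_V)_+ ,\tag{11}$$

where $U,V\in\mathcal W$ and an empty maximum is zero. Lemma 2 and a union bound give (3).

The maximum in (11) exceeds $\frac32v_W(\sqrt{2\log n_W}+x)$ with probability at most $e^{-x^2/2}$. Its $L^p$-norm is therefore at most $C_pv_W\sqrt{\log(en_W)}$. By Lemma 2,

$$\mathbf E\sup_{V\ge W}(S_{WV}-q_V)_+^p\le\sum_{V\in\mathcal W,\,V\ge W}\mathbf E(\|\eta_V\|-q_V)_+^p.$$

Minkowski's inequality gives (4). ∎

In the next two proofs $\overline W$ is the smallest grid point that is at least $W$. We apply Theorem 1 at $\overline W$ and use $B_{\overline W}(f)\le B_W(f)$.

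**Proof of Corollary 1.** (i) Let $k(V)=1+\lfloor\log^2(m_V/m_1)\rfloor$. Let $\mathcal W$ consist of the largest element of each non-empty level set of $k(\cdot)$, and put $q_V=m_V+2v_V\sqrt{\log k(V)}$.

Write $k=k(W)=k(\overline W)$, which tends to infinity with $W$. Then $n_{\overline W}\le k$ and $m_{\overline W}/m_W\le e^{\sqrt k-\sqrt{k-1}}\to1$. With $x=2\sqrt{\log k}$, the right side of (3) is at most $k^{-1}+\sum_{j\ge k}j^{-2}\le3/k$. By assumption,

$$q_{\overline W}+\tfrac32xv_{\overline W}=m_{\overline W}+5v_{\overline W}\sqrt{\log k}=(1+o(1))\,m_W .$$

(ii) Put $\delta=\sqrt\kappa$ and $a_V=e\,m_V/m_{W_{\min}}$. Build the grid in the same way from $k(V)=1+\lfloor\delta^{-1}\log(m_V/m_{W_{\min}})\rfloor$, $W_{\min}\le V\le W_{\max}$, and let $q_V=(1+\delta)m_V$.

Then $m_{\overline W}\le e^\delta m_W$. On the grid, $\log(en_V)\le n_V\le k(V)\le\delta^{-1}\log a_V$, so

$$v_V\sqrt{\log(en_V)}\le\kappa\delta^{-1/2}m_V\le\delta m_V.$$

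Integrating (7), and using $\delta^2m_V^2/(2v_V^2)\ge(\log a_V)/(2\kappa)\ge(p+1)\log a_V$, we get

$$\mathbf E(\|\eta_V\|-q_V)_+^p\le C_pv_V^p\,a_V^{-p-1}\le C_p(\kappa m_{W_{\min}})^pe^{-\delta k(V)}.$$

The sum over the grid is at most $C_p(\kappa m_{W_{\min}})^p/\delta\le C_p(\delta m_W)^p$. Substitution in (4) completes the proof. ∎

**Proof of Theorem 2.** All estimates below are uniform in $W_{\min}$. On the grid (6) we have $n_V\le\log^2V$.

Lemma 3 with $u=0$ gives $m_V\le(1+\alpha_V)D(V)+O(\sqrt V)$. With $u=u_V+\log(C_2n_V^2)$, it shows that $q=(1+\alpha_V)H_V(u)$ satisfies the moment condition in (6). Hence, by (10),

$$q_V\le(1+\alpha_V)\Psi(V)+O\big(\sqrt{V\log\log V}\big)=(1+o(1))\Psi(V).$$

In (4) at $\overline W$, the third term is $O(\sqrt{\overline W\log\log\overline W})$. The fourth is at most $2\sqrt{W_{\min}}\,(\sum_jj^{-2})^{1/p}\le4\sqrt W$. Both are $o(\Psi(\overline W))$.

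Finally, $\overline W/W\to1$. By (A1), $v_{\overline W}^2\le v_W^2+A^2(\overline W-W)=(1+o(1))v_W^2$. Also $u_{\overline W}=u_W+o(1)$. So $\Psi(\overline W)=(1+o(1))\Psi(W)$, and the theorem follows. ∎

## 5 Lower bounds

We use the known method of comparing a favoured function with a mixture of peaks (Lepski (1992), Tsybakov (1998)), together with a truncated second moment (see Ingster and Suslina (2003)). The first lemma shows that orthonormality already supplies enough nearly uncorrelated peaks.

**Lemma 4** *Assume (A2) and let $\gamma\in(0,1/2)$. For large $W$ there are $n\ge\gamma^2W/4$ rational points $t_i$ such that $K_W(t_i,t_i)\ge(1-\gamma)W$ and $|K_W(t_i,t_j)|<\gamma W$ for $i\ne j$.*

**Proof.** For large $W$ and $t\in[\frac14,\frac34]$,

$$(1-\gamma)W\le K_W(t,t)=\int_0^1K_W(t,s)^2ds\le2W.$$

So the closed set $\{s:|K_W(t,s)|\ge\gamma W\}$ contains $t$ and has measure at most $2/(\gamma^2W)$. Fewer than $\gamma^2W/4$ such sets leave a non-empty relatively open part of $[\frac14,\frac34]$ uncovered. The points can therefore be chosen one after another. ∎

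**Lemma 5** *Let $\|h_i\|_2=\mu$ for $1\le i\le n$, and $\langle h_i,h_j\rangle\le a$ for $i\neq j$, where $a\ge0$. For $y\in\mathbb R$ put $\beta=\mathbf P\{\mu Z+\mu^2/2>y\}$, where $Z\sim\mathcal N(0,1)$. For every $f$ and every event $E$,*

$$\frac1n\sum_i\mathbf P_{f+h_i}(E)\le\mathbf P_f(E)+\beta+\big[\mathbf P_f(E)\,(e^y/n+e^a-1+2\beta)\big]^{1/2}.\tag{12}$$

**Proof.** Let $\Lambda_i=d\mathbf P_{f+h_i}/d\mathbf P_f$ and $\Lambda=n^{-1}\sum_i\Lambda_i\mathbf 1\{\Lambda_i\le e^y\}$. Under $\mathbf P_{f+h_i}$, $\log\Lambda_i$ has the law of $\mu Z+\mu^2/2$. Hence $\mathbf E_f\Lambda=1-\beta$, and the left side of (12) is at most $\beta+\mathbf E_f\Lambda\mathbf 1_E$.

Since $\mathbf E_f\Lambda_i\Lambda_j=e^{\langle h_i,h_j\rangle}$, we have $\mathbf E_f\Lambda^2\le e^y/n+e^a$. It remains to use $\mathbf E_f\Lambda\mathbf 1_E\le\mathbf P_f(E)+[\mathbf P_f(E)\operatorname{Var}_f\Lambda]^{1/2}$. ∎

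We need two more inequalities. First, let $\nu$ be the *sup*-norm, or a seminorm that depends on finitely many values of its argument. For any basis and any estimator,

$$\sup_{f\in\mathcal F_{W,0}}\mathbf E_f\,\nu(\tilde f-f)\ge\mathbf E\,\nu(\eta_W).\tag{13}$$

To see this, give $\theta_1,\dots,\theta_W$ independent $\mathcal N(0,s^2)$ priors. Given $Y$, the difference between $f$ and its posterior mean has the symmetric law of $s(1+s^2)^{-1/2}\eta_W$. Use $\nu(c+\eta)+\nu(c-\eta)\ge2\nu(\eta)$ and let $s\to\infty$.

Second, for $f\in\mathcal F_{W,0}$, a finite set $S\subset[0,1]$ and either sign,

$$R_p(\tilde f,\mathcal F_{W,B})\ge\mathbf E_f\max_{t\in S}|\tilde f(t)-f(t)\mp B|.\tag{14}$$

This is trivial if $B=0$. We claim it for $B>0$ when the basis is the trigonometric or cosine one and $S$ is rational. Let $d>W$ be a common denominator of the points of $S$, and put

$$c_N(t)=\frac1N\sum_{j=1}^N\cos(2\pi jdt).$$

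Then $f\pm Bc_N\in\mathcal F_{W,B}$ and $c_N=1$ on $S$. So (14) holds with $\mathbf E_{f\pm Bc_N}$ in place of $\mathbf E_f$. Since $\|c_N\|_2\to0$ as $N\to\infty$, the laws $\mathbf P_{f\pm Bc_N}$ converge to $\mathbf P_f$ in total variation. Truncating the non-negative integrand and passing to the limit proves (14).

**Proof of Theorem 3.** (i) Let $S$ be the set in Lemma 4, and let $\nu(g)=\frac12(\max_Sg-\min_Sg)$. Average (14) over the two signs and apply (13). This gives

$$R_p(\tilde f,\mathcal F_{W,B})\ge B+\mathbf E\,\nu(\eta_W)=B+\mathbf E\max_S\eta_W .$$

The Sudakov–Fernique inequality (Adler and Taylor (2007), Theorem 2.2.3) states that $\mathbf E\max_iX_i\ge\mathbf E\max_iX'_i$ for centred Gaussian vectors with $\mathbf E(X_i-X_j)^2\ge\mathbf E(X'_i-X'_j)^2$ for all $i,j$. Here $\mathbf E(\eta_W(t_i)-\eta_W(t_j))^2\ge2(1-2\gamma)W$ for $i\ne j$. Comparison with $n\ge\gamma^2W/4$ independent $\mathcal N(0,(1-2\gamma)W)$ variables gives

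$$\mathbf E\max_S\eta_W\ge(1-o(1))\sqrt{1-2\gamma}\,D(W).$$

Since $\gamma$ is arbitrary, (i) follows.

(ii) Fix $0<\delta<\min(A^{-2},1/4)$ and write $u=u_W\le\frac p2\log W$. If $u<\delta\log W$, then $\Psi(W)^2\le(1+\delta)D(W)^2$, and (i) gives the bound up to a factor $1+\delta$.

Suppose that $u\ge\delta\log W$, and let $E=\{\|\tilde f\|>\delta D(W)\}$. By Markov's inequality,

$$\mathbf P_0(E)\le(C_1/\delta)^p(W_{\min}/W)^{p/2}=(C_1/\delta)^pe^{-u}.$$

We choose points $t_i$ and a number $z$ according to which term attains the maximum in (5).

- If it is the first, put $z=\log W+u$, and take the points of Lemma 4 with $\gamma=\delta/(8+4p)$.
- Otherwise put $z=u$ and $n=1$, and let $t_1$ maximize $K_W(t,t)$. For the trigonometric and cosine bases take $t_1=0$.

In both cases set

$$\mu=(1-\delta)\sqrt{2z},\qquad h_i=\mu\,K_W(t_i,\cdot)/\sqrt{K_W(t_i,t_i)}\in\mathcal F_{W,0}.$$

Then $\|h_i\|_2=\mu$ and $h_i(t_i)\ge(1-2\delta)\Psi(W)$. In the first case, for $i\ne j$,

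$$\langle h_i,h_j\rangle\le2\gamma\mu^2\le2\gamma(2+p)\log W\le u/2.$$

Apply Lemma 5 with $f=0$, $a=u/2$ and $y=(1-\delta)z$. We have

$$\beta=\mathbf P\{Z>\delta\sqrt{z/2}\},\qquad \mathbf P_0(E)\,e^y/n=O(e^{-\delta z}),\qquad \mathbf P_0(E)\,e^a=O(e^{-u/2}).$$

All three tend to zero uniformly, because $z\ge u\ge\delta\log W$. Hence $\mathbf P_{h_i}(E)=o(1)$ for some $i$. Outside $E$,

$$|\tilde f(t_i)-h_i(t_i)-B|\ge B+(1-3\delta)\Psi(W).$$

Apply (14) with $f=h_i$ and $S=\{t_i\}$. Since $\delta$ is arbitrary, (ii) follows. ∎

**Proof of Corollary 2.** By Theorem 3(i) and Theorem 2 with $W_{\min}=W$, the minimax risks on the two scales are asymptotically $D(W)$ and $B+D(W)$. With $\lambda=1-\log W_{\min}/\log W$, we have

$$1+p\lambda/2\le\Psi(W)^2/D(W)^2\le1+pA^2\lambda/2.$$

If $\log W_{\max}/\log W_{\min}\to1$, then $\lambda\to0$ uniformly, and Theorem 2 shows that $f^*$ is adaptive asymptotically minimax.

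Conversely, any such estimator eventually satisfies the hypothesis of Theorem 3(ii) with $C_1=2$. That theorem, at $W=W_{\max}$ and $B=0$, forces $\Psi(W_{\max})/D(W_{\max})\to1$. Hence $\lambda\to0$ at $W_{\max}$. ∎

**Proof of Theorem 4.** Let $W=2k+1$ be the largest odd integer not exceeding $W_{\max}$. Put $D=D(W)$ and $\mu=0.95\sqrt{2\log W}$. For $1\le i\le k$ let $t_i=i/k$ and

$$g_0(t)=\tfrac23D\cos(2\pi kt),\qquad h_i=\mu K_W(t_i,\cdot)/\sqrt W,\qquad g_i=g_0+h_i .$$

Then $g_0\in\mathcal F_{W_{\min},2D/3}$ and $g_i\in\mathcal F_{W,0}$. Let $\omega=\mathbf P_{g_0}\{\widehat W\ge W/9\}$. Since $K_W(t_i,t_j)=1$ for $i\ne j$, Lemma 5 with $a=\mu^2/W$ and $y=0.95\log W$ gives

$$\frac1k\sum_{i=1}^k\mathbf P_{g_i}\{\widehat W\ge W/9\}\le\omega+o(1).\tag{15}$$

We now bound the losses of all projection estimators simultaneously. The probability estimates are uniform in $i$.

*(a) If $V<W/9$, then $\|\widehat f_V-g_0\|\ge\frac23D$.* The functional $g\mapsto(2k)^{-1}\sum_{j=1}^{2k}(-1)^jg(j/(2k))$ has norm one. It vanishes on trigonometric polynomials of degree less than $k$, and equals $\frac23D$ at $g_0$.

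*(b) Under $g_i$, $i\ge1$, with probability tending to one, $\|\widehat f_V-g_i\|\ge\frac32D$ for all $V<W/9$.* For such $V$,

$$g_i(t_i)-\widehat f_V(t_i)=\tfrac23D+\mu\,\frac{W-K_V(t_i,t_i)}{\sqrt W}-\eta_V(t_i).$$

Here $K_V(t_i,t_i)\le V+1$, and $\max_{V\le W}|\eta_V(t_i)|=O_P(\sqrt W)$ by Kolmogorov's inequality. The claim follows because $\frac23+\frac89\cdot0.95>\frac32$.

*(c) Fix $\delta\in(0,1/2)$. Under $g_i$, $i\ge0$, with probability tending to one, $\|\widehat f_V-g_i\|\ge(1-2\delta)D$ for all $V\ge W/9$.* Write $\widehat f_V-g_i=b_V+\eta_V$ with $b_V$ non-random. Let $V'$ be the largest odd integer not exceeding $V$. The values of $\eta_{V'}$ at the nodes $j/V'$, $0\le j<V'$, are i.i.d. $\mathcal N(0,V')$.

If $V\ge2k$, let $J_V$ be the set of all nodes. If $V<2k$, let $J_V$ be the set of nodes where $|b_V|\ge\frac23(1-\delta)D$. We check that $|J_V|\ge cV$ for some $c=c(\delta)>0$ in this case too.

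The numbers $kj/V'$ modulo 1 are equidistributed on a finite subgroup of the circle. So for each $\alpha\in(0,1)$, at least a fraction $\alpha$ of them lie in $[0,\alpha]$. Hence $g_0\ge\frac23(1-\delta/2)D$ on a fixed positive fraction of the nodes. For $i=0$ we have $b_V=-g_0$. For $i\ge1$,

$$b_V=-g_0-\mu\big(K_W(t_i,\cdot)-K_V(t_i,\cdot)\big)/\sqrt W.$$

Both kernels are bounded in absolute value by $2+1/|\sin\pi(t-t_i)|$. The last term is therefore $O(\mu)=o(D)$, except at the $O(\sqrt W)$ nodes within circular distance $W^{-1/2}$ of $t_i$. This proves $|J_V|\ge cV$.

Take $\operatorname{sign}0=1$. For large $V$, the events

$$\big\{\operatorname{sign}(b_V(t))\,\eta_{V'}(t)\ge(1-\delta)D(V')\big\},\qquad t\in J_V,$$

are independent, and each has probability at least $V^{\delta-1}$. So one of them occurs, except with probability at most $\exp(-cV^\delta)$. Also $\|\eta_V-\eta_{V'}\|\le\sqrt{2V}$, except with probability at most $2e^{-V/2}$. The sum of these exceptional probabilities over $V\ge W/9$ tends to zero. Finally, $D(V')\ge(\frac13-o(1))D$ for $V\ge W/9$, and $D(V')\ge(1-o(1))D$ for $V\ge2k$. This proves (c).

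Combine (a)–(c) with (15). Since $\delta$ is arbitrary,

$$R_1(\widehat f_{\widehat W},\mathcal F_{W_{\min},2D/3})\ge\Big(\frac23+\frac\omega3-o(1)\Big)D,\qquad R_1(\widehat f_{\widehat W},\mathcal F_{W,0})\ge\Big(\frac32-\frac\omega2-o(1)\Big)D.$$

As $D(W_{\min})=o(D)$, the corresponding ratios in the theorem are at least $1+\omega/2-o(1)$ and $3/2-\omega/2-o(1)$. Their average is at least $5/4-o(1)$. ∎
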